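# Resilient Strategies without Fault Detection: What Does It Cost Not to See a Disturbance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The breaking point of a strategy is the number of its actions that an adversary must override to violate a probabilistic specification. The known optimal strategies count these disturbances as they occur. In a stochastic system, however, an overridden action can look exactly like bad luck, so a controller that observes every state may still be unable to count. We determine what this costs.

For finite turn-based stochastic games with parity objectives, and for $1\le k\le K$, we construct a pure strategy with $K+1$ memory states that needs no detection. Its success probability against $k$ disturbances is at most $(k/(k+1))^{K-k+1}$ below the optimum of detecting strategies against $K$ disturbances. This bound is tight up to a factor $e$. Hence, with slack $\varepsilon$ in the probability threshold, detection improves the breaking point by a factor of at most $1+\ln(1/\varepsilon)$, up to rounding.

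Exact optimization without detection is impossible. Whether some strategy withstands one disturbance is undecidable for games, and whether some strategy withstands two is undecidable for Markov decision processes (MDPs), even in stopping models. The remaining case, one disturbance in a stopping MDP, is decidable for randomized strategies.

## 1 Introduction and Motivation

A controller with unreliable actuators should keep its guarantee even if some of its actions are not carried out. Grover et al. [1] quantify this for stochastic systems. An adversary may replace actions by *disturbances*, and the *worst-case transient breaking point* of a strategy is the smallest number of disturbances per run with which the adversary can violate the specification. They synthesize optimal strategies by adding the number of remaining disturbances to the state, and they show that optimal strategies need this memory.

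**Detecting Disturbances.** To maintain the counter, the controller must know when it has been disturbed. In a deterministic game this costs nothing: any disturbance that matters is revealed by comparing the intended successor with the actual one [3, Remark 1]. In a stochastic system, an action and a disturbance can lead to the same state. A robot whose wheels sometimes slip cannot tell from its position whether a motor has failed. Without a separate fault detector, the counting strategies cannot be run.

This raises two questions. How much resilience is lost without a detector? Can the best strategy without one be computed?

**Summary of Our Contribution.**

- We show that the loss is logarithmic and independent of the size of the game. For parity objectives, which include safety and reachability, a simple rule turns an optimal detecting strategy for budget $K$ into a non-detecting strategy for budget $k\le K$. It loses at most $(k/(k+1))^{K-k+1}$ in probability (Theorem 1).
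- We construct safety games in which every non-detecting strategy loses more than $1/e$ times this amount (Theorem 2). For large breaking points and slack $\varepsilon<1/e$, the worst-case factor gained by detection therefore lies between $\ln(1/\varepsilon)$ and $1+\ln(1/\varepsilon)$ (Corollary 1).
- We locate the decidability boundary of exact synthesis for *stopping* models, in which every play ends almost surely (Theorems 3 and 4, Table 1).

| Model | $k=1$ | Any fixed $k\ge2$ |
|---|---|---|
| Stopping MDP | decidable | undecidable |
| Stopping game | undecidable | undecidable |

*Table 1: Existence of a randomized non-detecting strategy that withstands $k$ disturbances, for safety or reachability. With detection, all four problems are decidable [1].*

**Related Work.** Resilience to intermittent disturbances was introduced for deterministic safety games by Dallal, Neider and Tabuada [2], and extended to parity games by Neider, Weinert and Zimmermann [3].

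Mannor, Mebel and Xu [4] study MDPs whose parameters deviate a bounded number of times. Their adaptive model assumes that deviations are observed. Their non-adaptive model hides them, but fixes the deviating states before the play. When nominal and deviating outcomes barely overlap, they suggest counting unlikely outcomes as deviations and enlarging the budget slightly. Theorem 1 also enlarges the budget. It uses a different counting rule, makes no assumption on overlap, and quantifies the enlargement that is needed.

Quantitative problems for general partially observable MDPs are undecidable [6], while discounted one-sided games can be solved approximately [7]. Our setting is much narrower. For $k=1$, the only hidden information is one bit that changes at most once, and its only effect is to forbid a second disturbance. A strategy is then summarized by two guarantees, which makes two-objective games the closest comparison. With many objectives and pure strategies, such games are undecidable [8]. Brenguier and Forejt [9] prove that stopping games with two objectives and randomized strategies are decidable. Theorem 3 shows that one hidden disturbance is harder. Theorem 4 follows their plan of proving piecewise linearity and then searching in the theory of the reals.

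Our reduction borrows three ideas. Vector guarantees against an informed opponent come from Aumann and Maschler [10]. Monniaux [11] uses a parabola to stop convex combinations from creating false configurations. Jeż and Okhotin [12] simulate cellular automata by equations over sets of numbers.

## 2 Preliminaries

**Stochastic Games with Disturbances.** We use the model of [1]. A *stochastic game with disturbances* (SGD) has a finite state set $S=S_1\uplus S_2$, divided between Players 1 and 2, and an initial state $s_0$. Each state $s$ has a finite nonempty set of actions $a$, with rational successor distributions $T(s,a)$. Each $s\in S_1$ also has a finite, possibly empty, set of disturbances $d$, with rational distributions $T^D(s,d)$. We call the SGD an *MDP* if $S_2=\emptyset$.

In a state of $S_1$, Player 1 announces an action. The *adversary* either lets it be executed or replaces it by an available disturbance. The adversary also moves for Player 2, sees the entire past, and may randomize. A *$k$-adversary* disturbs at most $k$ times on each run.

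**Specifications.** A *parity objective* $W$ assigns integer priorities to states and requires the largest priority seen infinitely often to be even. Reaching a set $G$ of sinks and avoiding a set $B$ of sinks are special cases. We use the following result.

**Fact 1** ([5]). *In a finite turn-based stochastic parity game with perfect information, Player 1 has a pure memoryless strategy that is optimal from every state.*

**Stopping Models.** An SGD is *stopping* if $G\cup B$ is reached almost surely from every state, under all choices of actions and any number of disturbances. Safety and reachability then coincide.

In stopping models we also allow sinks with rational *payoffs*, whose expectation Player 1 maximizes. This adds no generality. Rescale the payoffs affinely into $[0,1]$, and replace a sink of payoff $r$ by a move to $G$ with probability $r$ and to $B$ otherwise.

## 3 Stochastic Games with Hidden Disturbances

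**Definition 1.** A *detecting* strategy of Player 1 may depend on the entire past, including which steps were disturbed. A *non-detecting* strategy may depend only on the visited states, the actions of Player 2, and its own announced actions. Both may randomize unless called *pure*.

Define
$$
H_k=\sup_{\pi\text{ non-detecting}}\ \inf_{k\text{-adversaries}}\ \mathbb P_{s_0}(W),
\qquad
V_k(s)=\sup_{\pi\text{ detecting}}\ \inf_{k\text{-adversaries}}\ \mathbb P_s(W).
$$
Then $H_k\le V_k(s_0)$. The number $V_k(s)$ is the value of state $(s,k)$ in the *unfolded game* of [1]. This is the finite perfect-information game that records the remaining budget and lets Player 2 decide on each disturbance.

A strategy *withstands* $k$ disturbances at threshold $p$ if $\mathbb P_{s_0}(W)>p$ against every $k$-adversary. Its *breaking point* is the least $k$ that it does not withstand, or $\infty$ if there is none. We write $\mathcal B(p)$ and $\mathcal B^{\det}(p)$ for the supremum of the breaking points of non-detecting and detecting strategies, respectively.

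In a stopping model, the expected payoff is continuous on the compact spaces of strategies and $k$-adversaries. All extrema above are then attained, so $\mathcal B(p)>k$ if and only if $H_k>p$.

**Example 1.** The action in $s_0$ leads to $G$ or to $t$ with probability $1/2$ each, and a disturbance leads to $t$ surely. In $t$, Player 1 chooses between a detour and a ledge. The detour cannot be disturbed and reaches $G$ with probability $1/2$. The ledge leads to $G$, or to $B$ if disturbed.

A detecting strategy takes the ledge exactly when the disturbance has been spent, so $V_1(s_0)=3/4$. A non-detecting strategy takes it with a fixed probability $x$ and guarantees $\min\{\frac34-\frac x4,\ \frac12+\frac x2\}$. Thus $H_1=2/3$.

## 4 The Price of Not Detecting

### 4.1 A Counter Driven by Values

Fix $1\le k\le K$ and solve the game unfolded for budget $K$. Fact 1 gives memoryless strategies $\pi_0,\dots,\pi_K$, one for each remaining budget. Put
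$$
\tau_\ell=\frac1{\ell+1}\quad(0\le\ell\le k),
\qquad
\tau_\ell=\frac{k}{k+1}\,\tau_{\ell-1}\quad(k<\ell\le K).
$$

> **The strategy $\pi^*$.** Keep a counter $\ell$, initially $K$, and play $\pi_\ell$. After each move, to a state $t$ say, decrease $\ell$ by one if $\ell\ge1$ and $V_{\ell-1}(t)-V_\ell(t)\ge\tau_\ell$.

The rule never estimates whether a disturbance has occurred. It assumes one whenever doing so gains at least $\tau_\ell$ in value. A missed disturbance then costs less than $\tau_\ell$, and the gain from a false alarm pays for the smaller counter.

**Theorem 1.** *For every SGD with a parity objective and all $1\le k\le K$, the pure non-detecting strategy $\pi^*$ ensures*
$$
\mathbb P_{s_0}(W)\ \ge\ V_K(s_0)-\Big(\frac{k}{k+1}\Big)^{K-k+1}
$$
*against every $k$-adversary.*

### 4.2 Games in Which the Loss Is Unavoidable

More memory and randomization cannot substantially improve this bound. In the games of Appendix A.2, the adversary waits for a long random time and then spends its whole budget in one burst. Player 1 can compensate for each disturbance by moving to a more exposed region, but does not know when to move.

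**Theorem 2.** *For all $1\le k\le K$, there is an SGD with a safety objective such that*
$$
V_K(s_0)-H_k>\frac1e\Big(\frac k{k+1}\Big)^{K-k+1}.
$$
*For $2\le k\le K$, there is an MDP with a safety objective such that $V_K(s_0)-H_k>\frac1e\big(\frac{k-1}{k}\big)^{K-k+1}$.*

**Corollary 1.** *For every SGD with a parity objective and every $\varepsilon\in(0,1)$,*
$$
\Big\lfloor\frac{\mathcal B^{\det}(p+\varepsilon)}{1+\ln(1/\varepsilon)}\Big\rfloor\ \le\ \mathcal B(p)\ \le\ \mathcal B^{\det}(p).
$$
*For every $\varepsilon\in(0,1/e)$ and all sufficiently large $k$, some safety SGD and threshold $p$ satisfy $\mathcal B(p)\le k$ and $\mathcal B^{\det}(p+\varepsilon)\ge k\ln(1/\varepsilon)-1$.*

## 5 Optimal Strategies: The Decidability Boundary

In this section and its appendices, all models are stopping, sinks carry payoffs, and strategies are non-detecting.

### 5.1 Guarantees as Lines

For a strategy started in $s$, let $g_i$ be its worst expected payoff against $i$-adversaries. Fix the offset $M=300$. The *pair* of the strategy is $(u_0,u_1)=(g_0,g_1+M)$. We identify it with the *line*
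$$
\lambda(x)=x\,u_0+(1+x)\,u_1,
$$
which has slope $u_0+u_1$ and intercept $u_1$.

For $x\ge0$, let $f_s(x)$ be the supremum of $\lambda(x)$ over all strategies from $s$. Since payoffs are bounded, $|f_s(x)|=O(1+x)$. A line is *realized* at $s$ if it is the line of a pure strategy from $s$.

We combine the following gadgets. Each uses fresh states and has no disturbances other than those mentioned.

- $\mathrm{leaf}(\lambda)$, for a pair with $u_1-u_0\le M$. The action leads to a sink of payoff $u_0$, and a disturbance leads to a sink of payoff $u_1-M$. Its only line is $\lambda$.
- $\sum_jp_jt_j$ moves to $t_j$ with probability $p_j$. Its lines are the corresponding averages of lines at the $t_j$.
- $\max(t_1,\dots,t_n)$ lets Player 1 choose a successor. Here $f=\max_j f_{t_j}$, and every line realized at some $t_j$ is realized.
- $\min(t,t')$ lets Player 2 choose. Its pairs are the componentwise minima of a pair at $t$ and a pair at $t'$.
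- $\mathrm{seg}(\lambda,\lambda')$ is the state $s=\max\big(\frac12\mathrm{leaf}(\lambda)+\frac12s,\ \frac12\mathrm{leaf}(\lambda')+\frac12s\big)$. Its lines are the convex combinations of $\lambda$ and $\lambda'$. Each is realized by following the binary expansion of its coefficient.

The next gadget uses the fact that disturbances are hidden. For rational $\mu\in(0,1)$, the state $\mathrm{shift}_\mu(t)$ has a side state $\mathrm{seg}(0,121)$, built from two constant lines.

- Its action leads to $t$ with probability $\mu$, and to the side state otherwise.
- Its disturbance leads to the same side state with probability $\mu$, and to a sink of payoff $-M/(1-\mu)$ otherwise.

Player 1 must behave in the side state in the same way in both cases.

**Lemma 1.** *Let $s=\mathrm{shift}_\mu(t)$. Then $f_s(x)\le\mu^2f_t(x/\mu)$. If $\lambda$ is realized at $t$ and $-121\le\lambda(0)\le0$, then $\mu^2\lambda(x/\mu)$ is realized at $s$.*

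### 5.2 Encoding a Computation

The map in Lemma 1 preserves the parabola $x^2$. It sends the tangent $T_\rho(x)=2\rho x-\rho^2$ to $T_{\mu\rho}$. We represent a positive integer $N$ by $T_{1/N}$. A choice then acts as union, an average acts as intersection, and a shift acts as multiplication.

A *set system* is a finite list of variables ranging over sets of positive integers, each with an equation
$$
Z=F\cup I_1\cup\dots\cup I_r .
$$
Here $F$ is a finite set. Each $I_i$ is an intersection of one to three terms $mZ'=\{mN:N\in Z'\}$, where $m\ge2$ is an integer and $Z'$ is a variable. The solution is unique, because membership of $N$ depends only on smaller numbers. For a distinguished variable $Z$, put
$$
\rho_j=6^{-j},\qquad
\gamma_j=\begin{cases}\frac12+\frac1{24}\rho_j^2&\text{if }6^j\in Z,\\[2pt] \frac12&\text{otherwise.}\end{cases}
$$

**Lemma 2.** *From a set system and a variable $Z$, one can construct, without using $\min$, a state $t^*$ with the following property. For every $j\ge0$, we have $f_{t^*}(\rho_j)\le\gamma_j\rho_j^2$, and $\gamma_jT_{\rho_j}$ is realized at $t^*$.*

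The next step collects these infinitely many values in one number. Either Player 2 or a second disturbance suffices for this.

**Lemma 3.** *From a set system and a variable $Z$, one can construct*

*(a) a stopping SGD with $H_1=\frac1{12}\sum_{j\ge1}288^{-j}(486+\gamma_j)$, and*

*(b) a stopping MDP with $H_2=\frac{25}{264}\sum_{j\ge1}144^{-j}\gamma_j$.*

*In both, a pure strategy attains the value.*

Set systems can describe the computation of a Turing machine, which gives the following result.

**Theorem 3.** *Fix $k\ge1$. Given a stopping SGD with a safety or reachability objective and a rational $p$, it is undecidable whether some non-detecting strategy withstands $k$ disturbances at threshold $p$. For $k\ge2$, this holds already for MDPs. Both statements remain true for pure strategies, and with $\ge p$ in place of $>p$.*

In particular, $\mathcal B(p)$ is not computable.

### 5.3 One Disturbance in an MDP

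In the remaining case, consider the probability that Player 1 assigns to the disturbance having been spent. Without Player 2 states, no observation can lower this probability. We use this to show that the value is piecewise linear in it on every interval bounded away from zero.

**Theorem 4.** *For a stopping MDP with a safety or reachability objective, $H_1$ is an algebraic number and can be computed exactly. Hence it is decidable whether some randomized non-detecting strategy withstands one disturbance, for both $>p$ and $\ge p$.*

## 6 Conclusions and Future Work

Without a fault detector, the exact optimal breaking point is not computable. A small slack in probability and a logarithmic increase in budget recover the guarantee of a detecting controller, using only a counter and the solution of the unfolded game. That increase is necessary in general.

We leave two questions open for models that are not stopping: whether one disturbance remains decidable in MDPs, and whether $H_k$ can be approximated without enlarging the budget.

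## A The Price of Not Detecting (Section 4)

### A.1 Proof of Theorem 1

Optimality in the unfolded game gives three properties. We write $\nu\cdot V$ for the expectation of $V$ under a distribution $\nu$.

1. $T(s,a)\cdot V_\ell\ge V_\ell(s)$ if $s\in S_2$, or if $s\in S_1$ and $a=\pi_\ell(s)$.
2. $T^D(s,d)\cdot V_{\ell-1}\ge V_\ell(s)$ for $\ell\ge1$ and every disturbance $d$ available in $s$.
3. If no disturbance occurs, $\pi_\ell$ achieves $W$ from $s$ with probability at least $V_\ell(s)$, whatever Player 2 does.

The thresholds satisfy
$$
i\,\tau_{\ell-1}\le(i+1)\,\tau_\ell\qquad\text{for }\ell\ge1\text{ and }0\le i\le\min(k,\ell).\tag{1}
$$
Indeed, $\tau_{\ell-1}/\tau_\ell=1+1/\min(k,\ell)$.

Fix a $k$-adversary. When the state is $s$, the counter is $\ell$ and the true remaining budget is $i$, define the potential
$$
\Phi=\max\{0,\ V_\ell(s)-i\tau_\ell\}.
$$
We claim that $\Phi$ is a submartingale. If $i>\ell$, then $i\tau_\ell=i/(\ell+1)\ge1$, so $\Phi=0$ and there is nothing to prove. Assume $i\le\ell$, and let $t$ and $\Phi'$ be the next state and potential.

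*Undisturbed step.* We have $\Phi'\ge V_\ell(t)-i\tau_\ell$. This is immediate if the counter stays. If it decreases, the rule and (1) give
$$
V_{\ell-1}(t)-i\tau_{\ell-1}\ \ge\ V_\ell(t)+\tau_\ell-(i+1)\tau_\ell .
$$
By property 1, $\mathbb E\Phi'\ge V_\ell(s)-i\tau_\ell$.

*Disturbed step.* Here $1\le i\le\ell$, and the budget becomes $i-1$. We have $\Phi'\ge V_{\ell-1}(t)-i\tau_\ell$. If the counter stays, this follows from $V_\ell(t)>V_{\ell-1}(t)-\tau_\ell$. If it decreases, it follows from $(i-1)\tau_{\ell-1}\le i\tau_\ell$, which is (1). By property 2, again $\mathbb E\Phi'\ge V_\ell(s)-i\tau_\ell$.

Since also $\Phi'\ge0$, the claim follows. The potential $\Phi_n$ at time $n$ therefore satisfies $\mathbb E\Phi_n\ge V_K(s_0)-k\tau_K$.

Let $E_n$ be the event that a disturbance or a decrement occurs after time $n$. Each run has at most $k+K$ such occurrences, so $\mathbb P(E_n)\to0$. Condition on the history up to time $n$, ending in state $s$ with counter $\ell$. Couple the continuation with an undisturbed play of $\pi_\ell$ against the same Player 2 choices. The two plays agree outside $E_n$. By property 3, the undisturbed play satisfies $W$ with probability at least $V_\ell(s)\ge\Phi_n$. Hence
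$$
\mathbb P(W)\ge\mathbb E\Phi_n-\mathbb P(E_n).
$$
Let $n\to\infty$ and use $k\tau_K=(k/(k+1))^{K-k+1}$. ∎

### A.2 Proof of Theorem 2

Put $m=K-k+1$. Let $n=k$ for the game and $n=k-1$ for the MDP. Choose rationals $1=a_0>a_1>\dots>a_m>0$ and $b\in(0,1)$. To *pay* $a$ means to move to the safe sink $G$ with probability $a$ and to $B$ otherwise. The objective is to avoid $B$.

**Construction.** There are levels $0,\dots,m$ with entry states $o_0,\dots,o_m$, and $s_0=o_m$.

Level $0$ is a chain of $k$ states. In each, the action leads to $G$ and a disturbance leads to the next state. A disturbance in the last state pays $b$.

In $o_\ell$ with $\ell\ge1$, the adversary either *exits*, which pays $a_\ell$, or starts a *round*. In the game this is a Player 2 choice. In the MDP, exiting is a disturbance.

A round has $n$ steps. In each step, the action leads to a decision state. A disturbance leads to the same decision state with probability $a_\ell/a_{\ell-1}$, and to $B$ otherwise. In the decision state, which has no disturbance, Player 1 either descends to $o_{\ell-1}$ or continues. Continuing after step $n$ returns to $o_\ell$.

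**With detection.** Player 1 descends exactly after each disturbance within a round. If level $0$ is reached, at most $K-m=k-1$ disturbances remain, so the play ends in $G$. Assign value $a_\ell$ to level $\ell$, value $1$ to $G$ and value $0$ to $B$. An exit preserves this value in expectation, and so does a disturbance followed by a descent. Hence $V_K(s_0)\ge a_m$.

**Without detection.** Fix $\delta\in(0,1)$. At each entry $o_\ell$ with $\ell\ge1$, an adversary with full budget starts a round and makes it a *burst* with probability $\delta$. In a burst it disturbs every step until the round ends or Player 1 descends. It then exits at the next entry, unless that entry is $o_0$. In other rounds it does not disturb. If it reaches $o_0$ with full budget, it disturbs $k$ times there. This is a $k$-adversary.

Let $h_\ell$ be the supremum of the success probability from $o_\ell$ against this adversary with full budget. Then $h_0=b$. Unless $B$ is reached, a burst and a quiet round produce the same observations. Player 1's behavior in a round is therefore a mixture of plans chosen independently of the burst.

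A plan that descends achieves at most $\delta+h_{\ell-1}$. The plan that completes the round achieves at most $\delta\,a_\ell(a_\ell/a_{\ell-1})^n+(1-\delta)h_\ell$. Consequently,
$$
h_\ell\le\max\{\delta+h_{\ell-1},\ a_\ell^{n+1}/a_{\ell-1}^n\}.
$$
Iterating and letting $\delta\to0$ gives
$$
H_k\le\max\Big\{b,\ \max_{1\le\ell\le m}a_\ell^{n+1}/a_{\ell-1}^n\Big\}.\tag{2}
$$

Let $q=n/(n+1)$. For $a_\ell=\exp(q^\ell-1)$ and $b=1/e$, the right side of (2) equals $1/e$, and
$$
a_m-1/e=(e^{q^m}-1)/e>q^m/e.
$$
The inequality is strict, so it survives sufficiently close rational approximation of the parameters. ∎

### A.3 Proof of Corollary 1

The upper bound is immediate. For the lower bound, suppose that a detecting strategy withstands $K$ disturbances at threshold $p+\varepsilon$. Then $V_K(s_0)\ge p+\varepsilon$. Define $k$ by
$$
k+1=\Big\lfloor \frac{K+1}{1+\ln(1/\varepsilon)}\Big\rfloor .
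$$
We must show $\mathcal B(p)\ge k+1$. This is trivial for $k=-1$, and $\pi_0$ suffices for $k=0$. For $k\ge1$, we have $K-k+1>(k+1)\ln(1/\varepsilon)$ and $k/(k+1)\le e^{-1/(k+1)}$. The loss in Theorem 1 is thus less than $\varepsilon$, as required.

For the second claim, put $q=k/(k+1)$ and take the largest $m$ with $q^m/e\ge\varepsilon$. For large $k$, we have $m\ge1$. Maximality and $\ln(1/q)\le1/k$ give $m+1>k(\ln(1/\varepsilon)-1)$. Apply Theorem 2 with $K=m+k-1$, and choose $p$ with $H_k<p<V_K(s_0)-\varepsilon$. Then $\mathcal B(p)\le k$, while
$$
\mathcal B^{\det}(p+\varepsilon)\ge m+k>k\ln(1/\varepsilon)-1. \qquad ∎
$$

## B Undecidability (Sections 5.1 and 5.2)

All constructions below are stopping. A segment ends with probability $1/2$ in each iteration. Every other cycle passes through a state that, whether disturbed or not, moves with positive probability to a previously constructed stopping part.

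### B.1 Proof of Lemma 1

Let a strategy continue with pair $(u_0,u_1)$ at $t$ and with pair $(-c,c)$ at the side state, where $c\in[0,121]$. Its pair at $s$ is
$$
U_0=\mu u_0-(1-\mu)c,\qquad U_1=\min\{\mu u_1+(1-\mu)c,\ -\mu c\}.
$$
The first term of the minimum gives $U_0+U_1\le\mu(u_0+u_1)$. Averaging the two terms with weights $\mu$ and $1-\mu$ gives $U_1\le\mu^2u_1$. These bounds on slope and intercept prove the first claim. Both are equalities for $c=-\mu u_1$, which lies in $[0,121]$ under the hypothesis of the second claim. ∎

For $\kappa\in(0,1]$, let $\mathrm{loop}(t;\mu,\kappa)$ be the state
$$
s=\max\big(t,\ \kappa\,\mathrm{shift}_\mu(s)+(1-\kappa)\,\mathrm{leaf}(0)\big).
$$
Iterating Lemma 1 gives
$$
f_s(x)\le\sup_{j\ge0}\,(\kappa\mu^2)^jf_t(x/\mu^j).\tag{3}
$$
Indeed, by linear growth, both the remainder and the terms of the supremum tend to zero. Moreover, if $\lambda$ is realized at $t$ and $\lambda(0)\in[-121,0]$, then every line $(\kappa\mu^2)^j\lambda(x/\mu^j)$ is realized at $s$.

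### B.2 Proof of Lemma 2

For each variable $Z$, create a $\max$ state, also called $Z$, with the following options:

- $\mathrm{leaf}(0)$;
- $\mathrm{leaf}(T_{1/n})$ for each $n\in F$;
- for each intersection, the uniform average of $\mathrm{shift}_{1/m}(Z')$ over its terms $mZ'$.

By Lemma 1 and induction on $N$, the line $T_{1/N}$ is realized at $Z$ whenever $N\in Z$.

Let $Q(x)=\sup_{n\ge1}T_{1/n}(x)$. Then $0\le Q(x)\le x^2$, and $m^{-2}Q(mx)\le Q(x)$ for integers $m\ge2$. The function $\bar f=\max_Zf_Z$ satisfies
$$
\bar f(x)\le\max\{Q(x),\ \max_m m^{-2}\bar f(mx)\},
$$
where $m$ ranges over the multipliers of the system. Iteration and linear growth give $\bar f\le Q$.

For $y>0$, define the *deficit* $d_Z(y)=1-y^2f_Z(1/y)$, and likewise for other states. We have just shown that
$$
d_Z(y)\ge\inf_{n\ge1}(1-y/n)^2\ge0.\tag{4}
$$
By Lemma 1, the deficit of $\mathrm{shift}_{1/m}(Z')$ at $y$ is at least $d_{Z'}(y/m)$.

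We prove by induction on $N$ that
$$
N\notin Z\ \Longrightarrow\ d_Z(N)\ge\frac1{12N^2}.\tag{5}
$$
For positive integers $n\ne N$, we have $|1-N/n|\ge1/(N+1)\ge1/(2N)$. So every leaf option has deficit at least $1/(4N^2)$.

Every intersection has a term $mZ'$ that does not contain $N$. If $m\nmid N$, this term has deficit at least $1/(4N^2)$, by (4) and the same estimate. If $m\mid N$, it has deficit at least $m^2/(12N^2)\ge1/(4N^2)$ by induction. The term has weight at least $1/3$, and the other deficits are nonnegative. This proves (5).

Now let
$$
A=\mathrm{loop}\big(\mathrm{leaf}(T_1);\tfrac16,1\big),\qquad
E=\mathrm{loop}\big(\mathrm{leaf}(T_1/12);\tfrac16,\tfrac1{36}\big).
$$
Fix $\rho=\rho_j$. The state $A$ realizes $T_\rho$ and satisfies $f_A(\rho)\le\rho^2$. The state $E$ realizes $\rho^2T_\rho/12$. By (3),
$$
f_E(\rho)\le\sup_i\rho_i^3(2\rho-\rho_i)/12=\rho^4/12,
$$
because the terms with $i<j$ are negative and those with $i>j$ are smaller than the term $i=j$. Put
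$$
t^*=\max\big(\tfrac12Z+\tfrac12E,\ \tfrac12A+\tfrac12\mathrm{leaf}(0)\big).
$$
If $6^j\in Z$, the first option realizes $\gamma_jT_\rho$, and neither option exceeds $\gamma_j\rho^2$ at $\rho$. Otherwise, (5) gives $f_Z(\rho)\le\rho^2-\rho^4/12$. Then neither option exceeds $\rho^2/2$ at $\rho$, and the second realizes $T_\rho/2$. ∎

### B.3 Proof of Lemma 3

**The initial state.** Let $y\in[1,2]$ be rational. Suppose that at some state $s$, the maximum $v$ of $u_0+yu_1$ is attained by a pure strategy with $|u_0|,|u_1|\le3$.

Let $s'$ be the uniform average of $s$ and the segment between the pairs $\pm3(y,-1)$. Every pair at $s'$ satisfies $u_0'+yu_1'\le v/2$. Using the optimal pair at $s$ and the segment point $\frac{u_1-u_0}{1+y}(y,-1)$ gives equality, with $u_0'=u_1'$.

In the initial state, both the action and the disturbance lead to $s'$ with probability $1/2$. Otherwise they lead to sinks of payoff $M$ and $0$, respectively. The guarantee against one disturbance is then $\frac12\min(u_0',u_1')$. Its maximum is
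$$
\frac{v}{4(1+y)},\tag{6}
$$
and a pure strategy attains it.

**Part (a).** For rational $0<c\le11/6$, let $\lambda_-$ and $\lambda_+$ be the secant lines of the parabola over $[c/36,c]$ and $[c,36c]$. They pass through $(c,c^2)$, have slopes $37c/36$ and $37c$, and have intercepts in $[-121,0]$. Put
$$
\mathrm{fan}(c)=\mathrm{loop}\big(\mathrm{seg}(\lambda_-,\lambda_+);\tfrac1{36},1\big).
$$
For every $\rho=c\,36^{-i}$ with $i\ge0$, this state has two properties.

- It realizes every line through $(\rho,\rho^2)$ with slope in $[37\rho/36,\,37\rho]$.
- It satisfies $f_{\mathrm{fan}(c)}(\rho)\le\rho^2$. This follows from (3), since a secant lies below the parabola outside its own interval.

For $i\in\{0,1\}$, define
$$
r_i=\min\big(r_i',\ \mathrm{fan}(11\rho_{i+1})\big),\qquad
r_i'=\tfrac14t^*+\tfrac14r_{1-i}+\tfrac12\mathrm{fan}(\rho_{i+1}).
$$
Let $\psi_j=\sum_{n\ge1}288^{-n}(486+\gamma_{j+n})$. Then $\psi_j\in[1.69,1.70]$ and
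$$
288\,\psi_j=486+\gamma_{j+1}+\psi_{j+1}.\tag{7}
$$
We show that $f_{r_0}(1)=\psi_0$. For $j\ge0$, write $i=j\bmod2$ and $\rho=\rho_{j+1}$, so that $\rho_j=6\rho$.

*Upper bound.* On $x\ge0$, every line at $r_i$ lies below a line at each of its two successors. Since $6\rho$ is the midpoint of $\rho$ and $11\rho$,
$$
f_{r_i}(6\rho)\le\tfrac12f_{r_i'}(\rho)+\tfrac{121}2\rho^2 .
$$
For $\varphi_j=f_{r_{j\bmod2}}(\rho_j)/\rho_j^2$, this gives
$$
288\,\varphi_j\le486+\gamma_{j+1}+\varphi_{j+1}.
$$
As $|\varphi_j|=O(36^j)$, iteration yields $\varphi_0\le\psi_0$.

*Realization.* Let $\Lambda_j$ be the line through $(6\rho,36\psi_j\rho^2)$ and $(11\rho,121\rho^2)$. Its slope is $\sigma_j\rho$, where
$$
\sigma_j=(121-36\psi_j)/5\in[11.9,12.1].
$$
Since $11\cdot37/36<11.9$, it is realized at $\mathrm{fan}(11\rho_{i+1})$.

Define a line $C_j$ by
$$
\Lambda_j=\tfrac14\gamma_{j+1}T_\rho+\tfrac14\Lambda_{j+1}+\tfrac12C_j .
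$$
We have $\Lambda_j(\rho)=(72\psi_j-121)\rho^2$ and $\Lambda_{j+1}(\rho)=\psi_{j+1}\rho^2$, so (7) gives $C_j(\rho)=\rho^2$. The slope of $C_j$ is $(2\sigma_j-\gamma_{j+1}-\sigma_{j+1}/12)\rho\in[21\rho,24\rho]$. Hence $C_j$ is realized at $\mathrm{fan}(\rho_{i+1})$.

Consider the pure strategy that, in phase $j$, starts at $r_i$ and acts as follows. It realizes $\Lambda_j$, $\gamma_{j+1}T_\rho$ or $C_j$ if the play enters the corresponding gadget, and it begins phase $j+1$ if the play enters $r_{1-i}$. Let $\eta_j$ be the maximum-norm distance between its pair in phase $j$ and the pair of $\Lambda_j$. Then $\eta_j\le\eta_{j+1}/4$. The $\eta_j$ are bounded, so they all vanish.

Thus $\Lambda_0$ is realized at $r_0$, and it attains $\max(u_0+2u_1)=f_{r_0}(1)=\psi_0$. Its coordinates have absolute value below $3$. Formula (6) with $y=2$ proves (a).

**Part (b).** We first adapt the gadgets to a budget of two. Let $\Omega$ be at least as large as every payoff used. In the gadgets defined so far, replace each sink of payoff $r$ by a *toll*: a state whose action leads to a sink of payoff $\Omega$ and whose disturbance leads to a sink of payoff $r$. Redefine the pair of a strategy as $(g_1,g_2+M)$.

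An adversary that spends its last disturbance in a leaf or a shift surely ends with payoff $\Omega$, so doing so never helps it. All formulas for pairs therefore remain valid, and so do Lemmas 1 and 2. Formula (6) now gives $H_2$.

We add one gadget, $\mathrm{damp}(t)$, whose own sinks have no tolls. For $\alpha=\pm1$, build a chain of two states in which zero, one or two disturbances lead to payoff $2-\alpha/5$, $\alpha$ or $-M$, respectively. Combine the two chains as in $\mathrm{seg}$. At the resulting side state, the possible guarantees are
$$
(g_0,g_1,g_2)=(2-\alpha/5,\ \alpha,\ -M),\qquad\alpha\in[-1,1],
$$
and each is achieved by a pure strategy.

In $\mathrm{damp}(t)$, both the action and the disturbance lead to this side state with probability $1/2$. Otherwise the action leads to $t$, and the disturbance leads to a sink of payoff $-2$. A pair $(u_0,u_1)$ at $t$ thus yields
$$
U_0=\min\Big\{\frac{u_0+\alpha}2,\ -\frac\alpha{10}\Big\},\qquad
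U_1=\min\Big\{\frac{u_1}2,\ M-1+\frac\alpha2\Big\}.
$$
Averaging the terms of $U_0$ with weights $1/6$ and $5/6$ shows that $(U_0,U_1)\le(u_0/12,\,u_1/2)$. If $(u_0,u_1)\in[-1,1]^2$, then $\alpha=-5u_0/6$ gives equality.

Define, without Player 2 states,
$$
r=\tfrac12\,\mathrm{shift}_{5/6}(\mathrm{damp}(t^*))+\tfrac12\,\mathrm{damp}(r).
$$
For $y>1$, write $F_s(y)=\sup(u_0+yu_1)=(y-1)f_s(1/(y-1))$. Then
$$
F_{\mathrm{damp}(s)}(y)\le\tfrac1{12}F_s(6y),\qquad
F_{\mathrm{shift}_\mu(s)}(y)\le\mu F_s\big(1+\mu(y-1)\big).
$$
It follows that
$$
F_r(y)\le\tfrac5{144}F_{t^*}(5y+1)+\tfrac1{24}F_r(6y).
$$
At $y=6^j/5$, Lemma 2 gives $F_{t^*}(6^j+1)\le\gamma_j6^{-j}$. Since $F_r(y)=O(y)$, iteration yields
$$
F_r(6/5)\le\tfrac56\sum_{j\ge1}144^{-j}\gamma_j.\tag{8}
$$

For equality, let $p^j$ be the pair realized at $\mathrm{shift}_{5/6}(\mathrm{damp}(t^*))$ from the line $\gamma_jT_{\rho_j}$ at $t^*$, where $j\ge1$. All pairs along the way lie in $[-1,1]\times[-1,0]$, so the equality cases of both gadgets apply. The equations
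$$
u^j=\tfrac12p^j+\tfrac12\big(u_0^{j+1}/12,\ u_1^{j+1}/2\big)
$$
have a unique bounded solution, and it lies in $[-1,1]^2$.

On the $j$-th visit to $r$, realize $p^j$ in the first branch, and use $\alpha=-5u_0^{j+1}/6$ in the side state of the second. As in part (a), errors contract by a factor $4$ per visit. So this pure strategy realizes $u^1$, which attains (8). Formula (6) with $y=6/5$ proves (b). ∎

### B.4 Proof of Theorem 3

Take a deterministic Turing machine started at cell $0$ of a blank two-way infinite tape. A *symbol* is a tape letter, possibly marked with the control state. The next symbol in a cell is a function $\Delta(b,c,d)$ of the symbols in its left neighbor, itself and its right neighbor. We may assume that the machine halts exactly when a particular symbol $h$ appears in cell $0$.

For $n\ge2$ and $|x|\le n$, encode cell $x$ at time $n-2$ by
$$
N(n,x)=2^{n+x}3^{n-x}.
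$$
Let $Z_a$ be the set of codes of cells that hold the symbol $a$.

The initial head has code $36$. Cells with $|x|\ge n-1$ are blank, and their codes form the sets
$$
R=\{16,24\}\cup4R,\qquad R'=\{54,81\}\cup9R'.
$$
Every other code $N$ has the three predecessors $N/4$, $N/6$ and $N/9$. Conversely, if these three numbers are codes, then $N$ is a code of this last kind. Hence the sets $Z_a$ solve the equations
$$
Z_a=\bigcup_{\Delta(b,c,d)=a}\big(4Z_b\cap6Z_c\cap9Z_d\big),
$$
with $\{36\}$ added for the initial symbol and $\{16,24,54,81\}\cup4R\cup9R'$ added for the blank. This is a set system, and $N(j,0)=6^j$.

*Strict thresholds.* Apply Lemma 3 with $Z=Z_h$. Let $p$ be the rational number obtained by putting every $\gamma_j$ equal to $1/2$. The value exceeds $p$ if and only if the machine halts.

*Non-strict thresholds.* Take $Z=\bigcup_{a\ne h}Z_a$, defined by the union of the right-hand sides. Let $p$ be the rational number obtained when $6^j\in Z$ exactly for $j\ge2$. The value is at least $p$ if and only if the machine does not halt.

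Pure strategies attain these values, so the restriction to pure strategies changes neither answer.

To increase $k$ by one, add a new initial state whose action leads to a sink with the largest payoff and whose disturbance leads to the old initial state. The new $H_{k+1}$ equals the old $H_k$. Finally, convert payoffs and the threshold to probabilities as in Section 2. ∎

## C One Disturbance in an MDP (Section 5.3)

### C.1 Value Equations

Insert a state after each announced action. Every state is now one of three kinds: a sink, a *choice* state with deterministic moves and no disturbance, or a *chance* state with one action distribution $P$ and disturbance distributions $D_d$.

We drop the offset $M$ in this appendix. Let $X_s\subset\mathbb R^2$ be the downward closure of the pairs $(g_0,g_1)$ of strategies from $s$. It is closed by compactness, and convex because strategies can be mixed. For weights $w=(w_0,w_1)\ge0$, put $h_s(w)=\max_{u\in X_s}w\cdot u$. We write $|\cdot|$ for the sum of coordinates.

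At a sink of payoff $r$, we have $h_s(w)=r|w|$. At a choice state, $h_s=\max_th_t$. At a chance state, continuations $u^t\in X_t$ give the pair
$$
\Big(\sum_tP(t)u_0^t,\ \ \min\Big\{\sum_tP(t)u_1^t,\ \min_d\sum_tD_d(t)u_0^t\Big\}\Big).\tag{9}
$$
The minimax theorem therefore gives
$$
h_s(w)=\min_{m\ge0,\ |m|\le w_1}\ \sum_th_t(w^t),\qquad
w^t=\Big(P(t)w_0+\sum_dm_dD_d(t),\ \ P(t)(w_1-|m|)\Big).\tag{10}
$$
Write all these equations as $h=\Gamma h$. The operator $\Gamma$ is monotone and preserves convexity. It also preserves piecewise linearity, by which we always mean finitely many pieces.

We identify a positively homogeneous function of $w$ with its restriction to $w=(\beta,1-\beta)$, and call $\beta=w_0/|w|$ the *belief*. A *move* is a choice of $m$ in (10), or a transfer of all weight to one successor of a choice state. Moves preserve total weight and never decrease the belief.

We repeatedly use the following principle.

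**(∗)** *Let $e_s(w)$ be positively homogeneous and $O(|w|)$, and let $J$ be a set of beliefs. Suppose that for every $s$ and every $w$ with belief in $J$, either $e_s(w)\le0$, or $s$ is not a sink and $e_s(w)\le\sum_te_t(w^t)$ for some move whose beliefs stay in $J$. Then $e\le0$ on $J$.*

To see this, iterate the inequality. The weights $|w^t|$ evolve by mixtures of actions and disturbances. Since the model is stopping, the weight outside the sinks tends to zero.

### C.2 Piecewise Linearity

**Lemma 4.** *For every $b>0$, all $h_s$ are piecewise linear on $[b,1]$.*

*Proof.* Each $h_s$ is convex and Lipschitz on $[0,1]$. Let $b^*$ be the infimum of those $b\le1$ for which the claim holds, and suppose that $b^*>0$.

*Step 1: the claim holds on $[b^*,1]$.* Assume $b^*<1$, since otherwise this is trivial. Let $\lambda_s$ be the right tangent of $h_s$ at $b^*$, and put $e_s=h_s-\lambda_s\ge0$. We verify the hypothesis of (∗) on a small right neighborhood of $b^*$, using only moves that keep the belief.

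At a sink, $e_s=0$. At a choice state, $\lambda_s\ge\lambda_t$ on such a neighborhood for every successor $t$, so $e_s\le\max_te_t$. At a chance state there are two cases.

First suppose that $m=0$ is optimal at $b^*$. In (10), replace $h_t$ by its minorant $\lambda_t$ whenever $P(t)>0$. The terms with $P(t)=0$ are already linear in $m$. The objective becomes $\sum_tP(t)\lambda_t(w)+c\cdot m$. Since increasing $m$ increases beliefs, $c_d$ is the one-sided derivative of the true objective in $m_d$ at $(b^*,0)$. Optimality gives $c\ge0$. Hence
$$
\sum_tP(t)\lambda_t\ \le\ h_s\ \le\ \sum_tP(t)h_t .
$$
It follows that $\lambda_s=\sum_tP(t)\lambda_t$ and $e_s\le\sum_tP(t)e_t$.

Otherwise, some $m^*\ne0$ is optimal. Because $b^*>0$, every successor with $P(t)>0$ then has nonzero weight and belief strictly above $b^*$. The jointly convex objective $\Psi(\beta,m)$ of (10) is therefore piecewise linear near $(b^*,m^*)$. Let $\tilde\Psi$ be the maximum of its affine pieces that are active there. Then $\tilde\Psi\le\Psi$ on the feasible set, with equality near $(b^*,m^*)$.

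The function $\tilde h(\beta)=\min_m\tilde\Psi(\beta,m)$ is piecewise linear, is at most $h_s$, and agrees with $h_s$ at $b^*$. Choose $\beta_1>b^*$ such that $\tilde h$ is affine on $[b^*,\beta_1]$, and let $m_1$ be a minimizer at $\beta_1$. By convexity, $\tilde\Psi=\tilde h$ along the segment from $(b^*,m^*)$ to $(\beta_1,m_1)$. Near the start of this segment, also $\Psi=\tilde\Psi$. So $h_s=\tilde h$, and thus $e_s=0$, on a right neighborhood of $b^*$.

By (∗), every $h_s$ is affine immediately to the right of $b^*$. This completes Step 1.

*Step 2: the claim extends to the left of $b^*$.* Let $\hat h_s$ equal $h_s$ on $[b^*,1]$, and equal the left tangent of $h_s$ at $b^*$ on $[0,b^*]$. It is convex and piecewise linear. The difference $e_s=h_s-\hat h_s$ is nonnegative and nonincreasing, and it is $o(b^*-\beta)$ as $\beta\uparrow b^*$.

At a chance state, take a move that is optimal for $\hat h$. At a choice state, take one that is optimal for $h$. Since beliefs do not decrease,
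$$
0\le h_s(\beta)-(\Gamma\hat h)_s(\beta)\le\sum_te_t(w^t)\le\max_te_t(\beta).\tag{11}
$$
So $\Gamma\hat h$ agrees with $h$ on $[b^*,1]$ and has the same left tangent at $b^*$. Being piecewise linear, it equals $\hat h$ on $[b^*-\eta,1]$ for some $\eta>0$.

On this interval, (11) gives $e_s(w)\le\sum_te_t(w^t)$. By (∗), $h=\hat h$ there. This contradicts the definition of $b^*$. ∎

### C.3 Proof of Theorem 4

We need to compute $H_1$, which is the value of $h_{s_0}$ at belief $0$. Pieces may accumulate at this belief, so we use the following finite description. A *certificate* consists of a number $b\in(0,1)$ and convex piecewise linear functions $\hat h_s$ such that:

1. $\hat h\le\Gamma\hat h$ on $[0,1]$;
2. $\hat h=\Gamma\hat h$ on $J=\{0\}\cup[b,1]$;
3. at belief $0$, every chance state has a move that is optimal for $\hat h$ and whose beliefs lie in $J$.

*Every certificate gives the right value.* By condition 1, principle (∗) applies to $\hat h-h$ on $[0,1]$. By conditions 2 and 3, it applies to $h-\hat h$ on $J$. Hence $\hat h_{s_0}(0)=H_1$.

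*A certificate exists.* Let $z_s\in X_s$ maximize first $u_1$ and then $u_0$. Every maximal point of $X_s$ other than $z_s$ attains $h_s$ at some positive belief.

For each chance state $s$, fix maximal continuations $u^t$ that produce $z_s$ through (9). For each $u^t\ne z_t$, record a positive belief at which it attains $h_t$. Also fix an optimal move at belief $0$, and record its positive successor beliefs. Choose $b\in(0,1)$ below all of these finitely many numbers.

Let $\hat h_s$ be the maximum of $w\mapsto w\cdot z_s$ and the linear pieces of $h_s$ on $[b,1]$. By Lemma 4, there are finitely many pieces. We have $\hat h\le h$, with equality on $J$.

Since moves do not leave $[b,1]$, we have $\Gamma\hat h=h$ on that interval. By convexity, $(\Gamma\hat h)_s$ dominates each of the pieces on all of $[0,1]$.

It also dominates $w\cdot z_s$. This is clear at a sink, and at a choice state $z_s$ is one of the $z_t$. At a chance state, each chosen $u^t$ either equals $z_t$ or supports $h_t$ at a belief above $b$. In both cases $w\cdot u^t\le\hat h_t(w)$ for all $w$, by convexity. Substituting into (10) gives $(\Gamma\hat h)_s(w)\ge w\cdot z_s$.

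Thus $\hat h\le\Gamma\hat h\le h$, which proves conditions 1 and 2. The fixed moves prove condition 3.

*The algorithm.* For each $n$, the statement "some certificate with at most $n$ pieces per state has $\hat h_{s_0}(0)=v$" is a first-order formula in $v$ over the ordered field of reals, with rational coefficients. This theory has effective quantifier elimination [13]. Test $n=1,2,\dots$ until the formula is satisfiable. It then defines the single number $H_1$. Hence $H_1$ is algebraic and can be compared exactly with any rational threshold. ∎
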